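# Off-policy Evaluation in Infinite-Horizon Reinforcement Learning with Anticipated Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) with iid unobserved confounders relies on the current confounder being independent of the current state. This can fail when the behavior policy knows the confounders in advance, and then even the usual worst-case bounds can exclude the true value. We determine what can be learned under unlimited foresight. Suppose that states come in groups of size $L$ with the same dynamics, and that $n=L^\theta$ transitions are logged. The transition kernels that cannot be excluded form a Rényi divergence ball of order $1+\theta$, described by one spectral radius. As $\theta\to0$ this becomes an entropy constraint, and as $\theta\to\infty$ it becomes Manski's constraint up to a Doob transform. We give a confidence interval that is valid at every sample size, and prove that its limit is optimal for every finite $\theta$. If no grouping of states may be assumed, polynomially many transitions can leave the policy value completely unrestricted.

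## 1 Introduction

Logs of sequential decisions usually omit some of what the decision maker knew. Bennett, Kallus, Li and Mousavi (2020) showed that the long-run value of a new policy can still be estimated when the omitted variables $U_t$ are iid and a latent variable model for them is available. Their analysis turns on the identity $d(S,U)=d(S)$ for the ratio of stationary distributions, which follows from the independence of $S_t$ and $U_t$. The same identity underlies the infinite-horizon bounds that are used when no latent model is available. But this independence takes more than iid confounders. It also requires that earlier actions did not depend on $U_t$.

Their motivating example, the timing of insulin with meals as the confounder, shows why this matters. Patients often inject before a meal that they know is coming. Even if meals are iid, a patient then arranges to be in certain states when they occur. Transitions out of those states are biased by decisions made earlier, and the bias can build up over many steps. The logs need not reveal this. In Section 6 the logs are exactly Markov and the usual worst-case bounds are $[0,0.01]$, yet the true value is $1/2$.

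We ask what the logs say about a policy's value if the confounders are iid but the behavior policy may see all of them in advance. We first construct behavior policies that make any kernel inside an explicit convex set produce the observed logs (Theorem 1), and deduce an impossibility result for large unstructured state spaces (Theorem 2). We then give a confidence set that is valid under arbitrary foresight (Theorem 3). It converges to exactly the same convex set, so the resulting interval cannot be improved (Theorem 4). Proofs are in the appendix.

**Notation.** We write $[L]=\{1,\dots,L\}$, $\rho(B)$ for the spectral radius of a matrix, and $\mathrm{TV}$ for total variation distance. Logarithms are natural. Constants $C$ may change from line to line and never depend on $n$ or $L$.

## 2 Problem Setting

We use the Markov decision process with unmeasured confounding (MDPUC) of Zhang and Bareinboim (2016). A state $x=(s,y)$ consists of a *cell* $s$ in a finite set $\mathcal S$ and a *label* $y\in[L]$. Actions and rewards lie in finite sets $\mathcal A$ and $\mathcal R$. The confounders $U_t$ are iid and include all transition and reward noise, so that
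$$(R_t,X_{t+1})=F(X_t,A_t,U_t).$$
The *outcome* of $(x,a,u)$ is the reward and the cell in $F(x,a,u)$. A *transition* is a tuple $z=(s,a,r,s')$, and $Z_t=(S_t,A_t,R_t,S_{t+1})$. The log records the states, actions and rewards of $n$ consecutive transitions.

**Assumption 1 (Irrelevant Labels).** For every $x=(s,y)$ and $a$, the outcome of $(x,a,U)$ equals $(r,s')$ with a probability $P(z)=P(r,s'\mid s,a)$ that does not depend on $y$.

**Assumption 2 (Limited Discretion).** There are nonempty menus $M(x,u)\subseteq\mathcal A$ with $A_t\in M(X_t,U_t)$, and known numbers $c(z)=c(s,a)\in(0,1]$, such that for every $x=(s,y)$,
$$\Pr\big(a\in M(x,U),\ \text{the outcome of }(x,a,U)\text{ is }(r,s')\big)\le c(z)P(z).$$

Assumption 1 says that the cells form a model-irrelevance abstraction (Li et al., 2006). It is vacuous when $L=1$.

Assumption 2 is a sensitivity model, and is vacuous when $c\equiv1$. It holds if menus are drawn independently of outcomes and contain $a$ with probability at most $c(s,a)$. It also holds, with singleton menus, for an ordinary confounded policy satisfying $\pi_b(a\mid s,u)\le c(s,a)$.

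We assume nothing else about behavior. The initial state and the actions may depend in any way on the whole sequence $(U_t)$, and hence on future outcomes and menus. We call such a system a *model with kernel $P$*.

The evaluation policy $\pi_e(a\mid s)$ uses only the cell and is not restricted by menus. Its long-run average reward from a fixed initial cell depends only on $P$, and we denote it by $v(P)$.

To measure how informative a procedure is, we run it on logs that show no sign of foresight. Fix a Markov kernel $Q(z)=Q(a,r,s'\mid s)$. Let $\mathbb Q_{n,L}$ be the law of a log in which $Z_{1:n}$ is the stationary $Q$-chain and the labels are independent and uniform. Put $\mathcal Z_+=\{z:Q(z)>0\}$.

**Assumption 3 (Ergodicity and Overlap).** The chain of cells under $Q$ is irreducible and aperiodic, and $0<Q(a\mid s)<c(s,a)$ for all $s,a$. Some cell can be reached from every cell by transitions in $\mathcal Z_+$ with $\pi_e(a\mid s)>0$.

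Let $\mathcal P$ be the set of kernels that are positive on $\mathcal Z_+$. For these kernels $\pi_e$ has a single recurrent class, so $v$ is continuous on $\mathcal P$. The unconfounded explanation of the logs is $P_0(z)=Q(z)/Q(a\mid s)$.

Without foresight, $X_t$ is independent of $U_t$, and Assumption 2 gives
$$c(z)P(z)\ge Q(z)\qquad\text{for all }z.\tag{1}$$
For $c\equiv1$ this is the constraint of Manski (1990). For an ordinary policy with positive propensities, $P(z)/Q(z)=\mathbb E[1/\pi_b(A\mid S,U)\mid Z=z]$. This conditional inverse propensity is what enters the density ratio equation of Bennett et al. (2020, Theorem 4), and (1) says that it is at least $1/c(z)$. Our task is to find what replaces (1).

## 3 Related Work

The closest work bounds policy values without a latent model. Kallus and Zhou (2020) obtain sharp infinite-horizon bounds when the stationary density ratio does not depend on $U$. Bruns-Smith (2021) treats iid confounders using robust MDPs. Alvarez and Ferrando (2026) obtain sharp bounds from Manski-type polytopes under contemporaneous confounding. These assumptions exclude the behavior studied here.

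Namkoong et al. (2020) allow a confounder to be related to later outcomes, and focus on a single confounded decision to avoid bounds that deteriorate exponentially with the horizon. Kausik et al. (2022) prove negative results for confounders with memory. Theorem 3 of Bennett et al. (2020) covers confounders that are close to iid. Foresight can be encoded as memory by taking $(U_t,U_{t+1},\dots)$ as the confounder, but that process is far from iid. We allow foresight of any depth at every decision and still obtain optimal bounds.

Learning and planning by agents with lookahead are studied by Merlis (2024) and Pla et al. (2026). In our problem the agent has lookahead and the analyst does not. The resulting identification problem is known for linear macroeconomic models (Leeper et al., 2013).

Our tools come largely from information theory. Selecting a path through a random trellis goes back to Viterbi and Omura (1974), and error probabilities that are polynomial in the number of trellis states go back to Viterbi (1967). Weighting paths by likelihood ratios is the idea behind likelihood encoding (Cuff, 2013) and is related to the polymer view of tree codes (Merhav, 2008). We normalize these weights using the greedy argument of Edmonds (1970), in the manner of Border (1991). Our test combines the maximum likelihood code of Shtarkov (1987) with a scan over logarithmic windows, as in Erdős and Rényi (1970).

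## 4 Theory for Policy Evaluation under Foresight

A behavior policy can only select among the paths that the confounders make available. This gives a weaker version of (1), which holds for paths.

**Lemma 1.** In any model with kernel $P$, for every $t$ and every sequence $z_{1:\ell}$,
$$\Pr(Z_{t:t+\ell-1}=z_{1:\ell})\le L\prod_{i=1}^{\ell}c(z_i)P(z_i).$$

To see what this should imply, let $\lambda$ be a distribution on transitions, let $\lambda(s)$ be the marginal of its first cell, and define
$$D(\lambda\|q)=\sum_z\lambda(z)\log\frac{\lambda(z)}{\lambda(s)\,q(z)}.$$
Call $\lambda$ *balanced* if it is supported on $\mathcal Z_+$ and its first and last cells have the same marginal. The stationary law $\lambda_Q$ of $Z$ under $Q$ is an example.

Roughly, a $Q$-log contains a window of length $\ell$ with frequencies $\lambda$ whenever $\ell D(\lambda\|Q)<\log n$. Lemma 1 rules out that window when $\ell D(\lambda\|cP)>\log(nL)$. With $n=L^\theta$, this suggests the following definition. For $P\in\mathcal P$ and $z\in\mathcal Z_+$, let
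$$g_P(z)=\log\frac{Q(z)}{c(z)P(z)},\qquad 
G_\theta(P)=\max_{\lambda\text{ balanced}}\Big\{\lambda\cdot g_P-\frac1\theta D(\lambda\|Q)\Big\}\quad(0<\theta\le\infty),$$
and let $G_0(P)=\lambda_Q\cdot g_P$. Define
$$K_\theta=\{P\in\mathcal P:G_\theta(P)\le0\},\qquad V_\theta=\{v(P):P\in K_\theta\}.$$

**Lemma 2.** Under Assumption 3, $G_\theta(P)$ is convex in $P$, and is continuous and nondecreasing in $\theta\in[0,\infty]$. Each $K_\theta$ is compact and is the closure of $\{G_\theta<0\}$. Moreover:

(a) For $0<\theta<\infty$, $G_\theta(P)=\theta^{-1}\log\rho(B_\theta)$, where
$$B_\theta(s,s')=\sum_{a,r:\ z\in\mathcal Z_+}\frac{Q(z)^{1+\theta}}{(c(z)P(z))^{\theta}}.$$

(b) $P\in K_0$ if and only if
$$\mathbb E_{\lambda_Q}\,\mathrm{KL}\big(P_0(\cdot\mid S,A)\,\|\,P(\cdot\mid S,A)\big)\le\mathbb E_{\lambda_Q}\log\frac{c(S,A)}{Q(A\mid S)}.$$

(c) $P\in K_\infty$ if and only if some $h:\mathcal S\to(0,\infty)$ satisfies
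$$c(z)P(z)\ge Q(z)\,\frac{h(s')}{h(s)}\qquad\text{for all }z.$$

The quantity in (a) is the Rényi divergence rate of order $1+\theta$ (Rached et al., 2001), with $cP$ as an unnormalized reference. When $c\equiv1$, part (b) says that the average divergence between the logged and true dynamics is at most the entropy of the logged action given the cell. Part (c) is (1) up to a Doob transform. In effect, discretion left unused at one step can be spent at a later one.

Our main construction shows that Lemma 1 is asymptotically the only obstruction.

**Theorem 1.** Let Assumption 3 hold, let $0<\theta<\infty$, and suppose $G_\theta(P)<0$. For all sufficiently large $L$ and all $n$, there is a model with kernel $P$ whose log has a law $\mathbb P$ satisfying
$$\mathrm{TV}(\mathbb P,\mathbb Q_{n,L})\le C\,n\,L^{-\theta}(\log L)^{2\theta+3}.$$
The model has a finite confounder space and menus independent of outcomes. It starts from a fixed state $O(\log L)$ steps before recording begins.

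The bound concerns the entire log, including the labels. For large $\theta$ it covers sample sizes at which every logged transition between individual states is seen many times.

### 4.1 Sensitivity to Misspecification of the Cells

Assumption 1 concerns interventions, so logs that are independent of the labels do not establish it. Without foresight this does little harm. Constraint (1), applied to full states, forces the value toward $v(P_0)$ as $c(s,a)\downarrow Q(a\mid s)$, uniformly in $L$. With foresight the assumption is essential.

**Theorem 2.** Let Assumption 3 hold, and fix $\varepsilon>0$ and $\theta<\infty$. Let $L\to\infty$ through powers of two, with $n\le L^\theta$. If the kernel may depend on labels, there are two sequences of models whose logs are within $o(1)$ of $\mathbb Q_{n,L}$ in total variation, and in which the value of $\pi_e$ is respectively at least $\max\mathcal R-\varepsilon$ and at most $\min\mathcal R+\varepsilon$. In both, menus are independent of outcomes and contain $a$ with probability $c(s,a)$.

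This holds however close $c(s,a)$ is to $Q(a\mid s)$, that is, however close the data collection is to a randomized trial.

## 5 Methodology

We now give a procedure that attains the limit set by Theorem 1. It needs $L$ and $c$, but not $Q$, $\theta$, or the depth of foresight.

### 5.1 Constructing the Confidence Interval

Let $k=|\mathcal S|^2|\mathcal A||\mathcal R|$. For a window $w$ of consecutive logged transitions, let $|w|$ be its length and $\lambda_w$ its empirical distribution, and put $T_w(P)=|w|\,D(\lambda_w\|cP)$. For $\alpha\in(0,1)$, define
$$\hat K=\Big\{P:\ T_w(P)\le\log\frac{nL|\mathcal S|}{\alpha}+(k+2)\log(|w|+1)\ \text{ for every window }w\Big\},$$
$$\hat V=\Big[\inf_{P\in\hat K}v(P),\ \sup_{P\in\hat K}v(P)\Big].$$
The set $\hat K$ is defined by $O(n^2)$ convex constraints, although the objective $v$ need not be convex.

**Theorem 3.** In every model with kernel $P$, and for all $n$ and $L$, we have $\Pr(P\in\hat K)\ge1-\alpha$. Hence $\Pr(v(P)\in\hat V)\ge1-\alpha$.

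This guarantee does not require the log to be stationary, mixing, or Markov.

### 5.2 Optimality

**Theorem 4.** Let Assumption 3 hold. Let $n\to\infty$ with $\log L=o(n)$ and $\log n/\log L\to\theta\in[0,\infty]$, where bounded $L$ counts as $\theta=\infty$.

(a) Under $\mathbb Q_{n,L}$, $\hat K\to K_\theta$ and $\hat V\to V_\theta$ in Hausdorff distance, in probability.

(b) Suppose $\theta<\infty$. Let $\tilde V$ be any confidence set that covers the policy value with probability at least $1-\alpha$ in every model. Then every interior point $v$ of the interval $V_\theta$ satisfies
$$\liminf\ \mathbb Q_{n,L}(v\in\tilde V)\ge1-\alpha.$$

Thus $V_\theta$ is exactly the range of values that $L^\theta$ transitions leave open. Additional data can narrow this range long after $Q$ has been estimated accurately, because a longer log contains rarer windows.

## 6 Examples

**First example.** Let $L=1$, $c\equiv1$, $\mathcal S=\mathcal A=\{0,1\}$, and $U_t\sim\mathrm{Bernoulli}(p)$. Set
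$$R_t=S_{t+1}=\begin{cases}A_t&\text{if }S_t=U_t,\\ 1&\text{otherwise.}\end{cases}$$
The behavior policy looks one step ahead and plays $A_t=U_{t+1}$. The equality $S_t=U_t$ eventually occurs, and it then holds forever. In the stationary regime the logged states are iid $\mathrm{Bernoulli}(p)$, and $S_{t+1}=A_t$ at every step.

Let $\pi_e$ always play $0$. The unconfounded answer is $v(P_0)=0$, and (1) gives the bounds $[0,p]$. But under $\pi_e$ the state switches with probability $p$ from either side, so the true value is $1/2$ for every $p\in(0,1)$.

**Second example.** Keep the same $Q$ with $p=1/2$, and add labels. Let $p_s$ be the true probability of the logged outcome $(0,0)$ after action $0$ in cell $s$. The constraints on $(p_0,p_1)$ are weakest when action $1$ always yields its logged outcome.

The value is largest when all other outcomes of action $0$ pay $1$ and lead to the cell with the smaller $p_s$. It then equals $(1-p_0)/(1-p_0+\min(p_0,p_1))$. Lemma 2 gives the following optimal intervals.

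| Regime | Constraint | Interval |
|---|---|---|
| No foresight | $p_0,p_1\ge1/2$ | $[0,1/2]$ |
| $\theta\to\infty$ | $p_0\ge1/2,\ p_1\ge1/4$ | $[0,2/3]$ |
| $\theta=1$ | $3/p_0+1/p_1\le12$ | $[0,3/4]$ |
| $\theta=0$ | $p_0p_1\ge1/16$ | $[0,15/16]$ |

## 7 Conclusion

When the behavior policy anticipates iid confounders, the one-step constraint on inverse propensities is replaced by a constraint along paths. We found this constraint exactly at every polynomial sample size and gave a confidence interval that attains it.

Two questions remain. For fixed $L$ and unlimited data, Theorems 3 and 4 show that $K_\infty$ contains the identified set, but we do not claim equality. Also, the behavior policy in Theorem 1 uses the entire future, so a known limit on its foresight could give narrower intervals.

## A Additional Lemmas

The first lemma makes random weights sum to at most one while changing their means by only an exponentially small common factor. For a vector $\xi$ and an index set $J$, write $\xi(J)=\sum_{i\in J}\xi_i$.

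**Lemma 3.** Let $(\xi_i)_{i\in I}$ be a nonnegative random vector with finitely many coordinates and finitely many values, and with $\mathbb E\xi(I)\le1$. Suppose the coordinates split into mutually independent groups, each with sum at most $\epsilon$. Let $0<2\epsilon\le\eta\le1$ and $\delta=\exp(-\eta^2/(32\epsilon))$. Then there is a function $W$ of $\xi$ such that
$$0\le W_i\le(1+\eta)\xi_i,\qquad W(I)\le1,\qquad \mathbb EW_i=(1-\delta)\mathbb E\xi_i.$$

*Proof.* Fix $J\subseteq I$, and put $m=\mathbb E\xi(J)$ and $H=(1+\eta)\xi(J)$. We claim that
$$\mathbb E\min(1,H)\ge(1-\delta)m.\tag{2}$$
The variable $\xi(J)$ is a sum of independent terms in $[0,\epsilon]$. If $m\ge1/4$, the Chernoff bound gives
$$\Pr(H<m)\le\Pr\big(\xi(J)<(1-\eta/2)m\big)\le e^{-\eta^2m/(8\epsilon)}\le\delta,$$
and (2) follows because $m\le1$. If $m<1/4$, then $\mathbb EH\le1/2$ and $\operatorname{Var}H\le4\epsilon m$. Since $(H-1)_+\le(H-\mathbb EH-\tfrac12)_+\le\tfrac12(H-\mathbb EH)^2$, we get $\mathbb E\min(1,H)\ge(1+\eta)m-2\epsilon m\ge m$.

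Consider the set of vectors $\mathbb EW$, over all $W$ with the first two required properties. It is compact, convex, and closed under decreasing coordinates toward zero. If it omits $(1-\delta)\mathbb E\xi$, then some vector $u\ge0$ therefore satisfies $u\cdot\mathbb EW<(1-\delta)\,u\cdot\mathbb E\xi$ for all such $W$.

Choose $W$ greedily: in decreasing order of $u_i$, raise $W_i$ to $(1+\eta)\xi_i$, stopping if the total reaches one. For $J_t=\{i:u_i>t\}$ we have $W(J_t)=\min(1,(1+\eta)\xi(J_t))$. By (2),
$$u\cdot\mathbb EW=\int_0^\infty\mathbb EW(J_t)\,dt\ge(1-\delta)\,u\cdot\mathbb E\xi,$$
a contradiction. ∎

The second is a Rosenthal-type inequality with leading constant close to one.

**Lemma 4.** For $p>1$ and $\eta>0$ there is a constant $C$ such that every finite sum $H=\sum_i\zeta_i$ of independent, bounded, nonnegative variables satisfies
$$\mathbb EH^p\le(1+\eta)\sum_i\mathbb E\zeta_i^p+C(\mathbb EH)^p.$$

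*Proof.* For any $\eta'>0$ there is $C$ with $(u+v)^{p-1}\le(1+\eta')u^{p-1}+Cv^{p-1}$ for all $u,v\ge0$. Take $u=\zeta_i$ and $v=H-\zeta_i$. Independence and Jensen's inequality give
$$\mathbb EH^p=\sum_i\mathbb E[\zeta_iH^{p-1}]\le(1+\eta')\sum_i\mathbb E\zeta_i^p+C\,(\mathbb EH)(\mathbb EH^p)^{(p-1)/p}.$$
By Young's inequality the last term is at most $\eta'\mathbb EH^p+C(\mathbb EH)^p$. Rearrange and take $\eta'$ small. ∎

## B Omitted Proofs

### Proof of Lemma 1

For each of the $L$ states $x$ in the first cell of $z_1$, consider a run that starts from $x$ at time $t$ and plays the fixed actions of $z_{1:\ell}$ against $U_t,U_{t+1},\dots$. Let $E_x$ be the event that every action is on its menu and every transition agrees with $z_{1:\ell}$.

In this run the state at time $j$ is a function of $U_{t:j-1}$, so it is independent of $U_j$. Applying Assumption 2 at each step gives $\Pr(E_x)\le\prod_ic(z_i)P(z_i)$. The event in the lemma is contained in $\bigcup_xE_x$. ∎

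### Proof of Lemma 2

On the compact set of balanced distributions, $D(\lambda\|Q)$ is continuous and nonnegative. By irreducibility it vanishes only at $\lambda_Q$. This gives monotonicity in $\theta$ and continuity on $(0,\infty]$. As $\theta\downarrow0$, maximizers satisfy $D(\lambda\|Q)=O(\theta)$ and so converge to $\lambda_Q$. This gives continuity at $0$.

Each $g_P(z)$ is convex and continuous on $\mathcal P$, and hence so is $G_\theta$. Since $g_P(z)\ge\log Q(z)$ and $\lambda_Q>0$ on $\mathcal Z_+$, the constraint $G_0\le0$ keeps $P$ bounded away from zero on $\mathcal Z_+$. So each $K_\theta$ is compact. Assumption 3 gives $g_{P_0}<0$, so $G_\theta(P_0)<0$. Mixing with $P_0$ shows that $\{G_\theta<0\}$ is dense in $K_\theta$.

For (a), let $\rho=\rho(B_\theta)$ and let $\phi>0$ be a right Perron eigenvector. Then $\tilde Q(z)=Q(z)e^{\theta g_P(z)}\phi(s')/(\rho\,\phi(s))$ is a Markov kernel. Every balanced $\lambda$ satisfies
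$$\theta\,\lambda\cdot g_P-D(\lambda\|Q)=\log\rho-D(\lambda\|\tilde Q).$$
The maximum is $\log\rho$, attained at the stationary law of $\tilde Q$.

Part (b) follows from $Q(z)=Q(a\mid s)P_0(z)$.

For (c), balanced distributions are the mixtures of uniform distributions on cycles. So $G_\infty\le0$ means that $g_P$ has nonpositive sum on every cycle in $\mathcal Z_+$. A function $h$ as in (c) implies this by telescoping. Conversely, if it holds, take $\log h(s)$ to be the largest sum of $g_P$ along a path from $s$, including the empty path. Then $\log h(s)\ge g_P(z)+\log h(s')$, as required. ∎

### Proof of Theorem 1

We build a random environment, spread at most one unit of mass over the paths it makes available, and let the behavior policy sample a path from that mass. Put $p=1+\theta$. The run has $T=2b+n$ steps, of which the last $n$ are recorded. We choose $b=O(\log L)$ below.

**The environment.** Let $U_t$ consist of the following independent variables, for all $x=(s,y)$ and $a$:

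- an outcome $O_t(x,a)\sim P(\cdot\mid s,a)$;
- a next label $Y_t(x,a)$, uniform on $[L]$;
- a menu $M_t(x)$ with $\Pr(a\in M_t(x))=c(s,a)$.

To draw a menu, lay arcs of lengths $c(s,a)$ end to end around a circle of circumference one, and take the actions whose arcs cover a uniform point. Since $\sum_ac(s,a)>1$, the menu is nonempty and has at least two elements with positive probability. Thus $\rho_0=\max_x\mathbb E|M_t(x)|^{-\theta}$ is less than one and does not depend on $L$.

Assumptions 1 and 2 hold for any policy that respects the menus. By Lemma 2(a), $\rho(B_\theta)<1$. Fix $\eta\in(0,1]$ with
$$(1+\eta)\rho_0<1,\qquad(1+\eta)^{p+1}\rho(B_\theta)<1.$$
For a transition $z=(s,a,r,s')$ out of the cell of $x$, let
$$\chi_t(x,z)=\mathbf 1\{a\in M_t(x),\ O_t(x,a)=(r,s')\}.$$
Its mean is $c(z)P(z)$.

**The flow of mass.** Let $w_0$ be the unit mass at a fixed state $x_0$. Given $w_t$, we define flows $W_t(x,z)$ and set
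$$w_{t+1}(s',y')=\sum_{x}\ \sum_{z\text{ ending in }s'}W_t(x,z)\,\mathbf 1\{Y_t(x,a)=y'\}.$$

For $t<b$, take $W_t(x,z)=w_t(x)\chi_t(x,z)/|M_t(x)|$. This preserves total mass.

For $t\ge b$, let $E_t$ be the event $\max_xw_t(x)\le(\log L)^{-2}$. Off $E_t$, take $W_t=0$. On $E_t$, apply Lemma 3, conditionally on $U_{0:t-1}$, to
$$\xi(x,z)=w_t(x)\,\chi_t(x,z)\,e^{g_P(z)},\qquad z\in\mathcal Z_+,$$
grouped by $x$. These variables have conditional means $w_t(x)Q(z)$, which sum to at most one. Each group has sum at most $\epsilon=C(\log L)^{-2}$. For large $L$ the lemma applies and its $\delta$ is at most $L^{-\theta}$. Setting $W_t=0$ outside $\mathcal Z_+$, we obtain flows of total mass at most one with
$$W_t(x,z)\le(1+\eta)\xi(x,z),\qquad 
\mathbb E[W_t(x,z)\mid U_{0:t-1}]=(1-\delta)\,w_t(x)Q(z)\,\mathbf 1_{E_t}.\tag{3}$$
In both phases, $W_t$ does not depend on the labels $Y_t$.

**The mass stays spread out.** Define the row vector $f_t(s)=\sum_y\mathbb E\,w_t(s,y)^p$. Condition on $U_{0:t-1}$, $M_t$ and $O_t$. For each pair $(x,a)$, at most one transition carries flow. So $w_{t+1}(s',y')$ is a sum of independent terms, with mean at most $1/L$. Apply Lemma 4, sum over $y'$, and take expectations:
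$$f_{t+1}(s')\le(1+\eta)\sum_x\ \sum_{z\text{ ending in }s'}\mathbb E\,W_t(x,z)^p+CL^{-\theta}.\tag{4}$$

For $t<b$, we have $\sum_zW_t(x,z)^p=w_t(x)^p|M_t(x)|^{-\theta}$. Hence
$$\|f_{t+1}\|_1\le(1+\eta)\rho_0\|f_t\|_1+CL^{-\theta}.$$
Taking $b=\lceil C_0\log L\rceil$ with $C_0$ large gives $\|f_b\|_1\le CL^{-\theta}$.

For $t\ge b$, the first part of (3) gives
$$\mathbb E[W_t(x,z)^p\mid U_{0:t-1}]\le(1+\eta)^p\,w_t(x)^p\,Q(z)e^{\theta g_P(z)}.$$
Then (4) yields, coordinatewise,
$$f_{t+1}\le(1+\eta)^{p+1}f_tB_\theta+CL^{-\theta}.$$
The powers of $(1+\eta)^{p+1}B_\theta$ are summable, so $\|f_t\|_1\le CL^{-\theta}$ for every $t\ge b$. By Markov's inequality, $\Pr(E_t^c)\le CL^{-\theta}(\log L)^{2p}$. The second part of (3) now bounds the lost mass:
$$1-\mathbb E\|w_T\|_1\le\sum_{t=b}^{T-1}\big(\delta+\Pr(E_t^c)\big)\le C\,n\,L^{-\theta}(\log L)^{2\theta+3}.\tag{5}$$

**The behavior policy.** For a path $\gamma=(x_0,z_0,x_1,\dots,z_{T-1},x_T)$, define, with $0/0=0$,
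$$m(\gamma)=\prod_{t=0}^{T-1}\frac{W_t(x_t,z_t)}{w_t(x_t)}\,\mathbf 1\{Y_t(x_t,a_t)=y_{t+1}\}.$$
By induction, the corresponding products over paths of length $t$ ending at $x$ sum to $w_t(x)$. Thus $\sum_\gamma m(\gamma)=\|w_T\|_1\le1$.

If $m(\gamma)>0$, the actions of $\gamma$ are on their menus, and playing them produces $\gamma$. The behavior policy reads $U_{0:T-1}$, selects $\gamma$ with probability $m(\gamma)$, and plays its actions. With the remaining probability it plays arbitrary actions from the menus. Each path $\gamma$ therefore has probability at least $\mathbb E\,m(\gamma)$.

**The law of the log.** The function $q(z)=\mathbb E[\chi_t(x,z)/|M_t(x)|]$ is a Markov kernel that does not depend on the label of $x$. Let $\mathbb Q'$ be the law of a path from $x_0$ that takes $b$ steps with $q$ and then $b+n$ steps with $Q$, drawing a fresh uniform label at each step.

Given $U_{0:t-1}$, the factor of $m(\gamma)$ at time $t$ has mean at most $q(z_t)/L$ if $t<b$, and at most $Q(z_t)/L$ otherwise. So $\mathbb E\,m(\gamma)\le\mathbb Q'(\gamma)$.

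The true path law and $\mathbb Q'$ both dominate the measure $\mathbb E\,m$. Their total variation distance is thus at most $1-\mathbb E\|w_T\|_1$, which is bounded in (5).

Finally, $\mathbb Q'$ takes $b$ steps with $Q$ before recording begins. The chain of cells converges geometrically, so for $C_0$ large the recorded part of $\mathbb Q'$ is within $CL^{-\theta}$ of $\mathbb Q_{n,L}$. ∎

### Proof of Theorem 2

Fix a large power of two $J$. Split the labels into $J$ equal blocks, and regard the pairs $(s,j)$, $j\in[J]$, as cells with $L/J$ labels each. Then $\mathbb Q_{n,L}$ is the reference law of the kernel that follows $Q$ and draws the next block uniformly. This kernel satisfies Assumption 3.

Choose $\sigma\in(0,1)$ with $Q(a\mid s)\le\sigma^2c(s,a)$ for all $s,a$. Let $h(1)=\sqrt J$, and let $h(j)=1$ for $j\ne1$. After action $a$ in cell $(s,j)$, assign the outcome $(r,(s',j'))$ mass
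$$\frac{Q(z)}{J}\cdot\frac{h(j')}{\sigma\,c(z)\,h(j)}.$$
For large $J$ these masses sum to at most $\sigma(1+J^{-1/2})/h(j)\le\sigma'/h(j)$, where $\sigma'=(1+\sigma)/2$. Put the remaining mass on reward $\max\mathcal R$ and a fixed cell in block $1$. Call the resulting kernel $P$.

We have $g_P\le\log\sigma+\log h(j)-\log h(j')$, so $G_{\theta+1}(P)\le G_\infty(P)\le\log\sigma<0$. Theorem 1, applied with exponent $\theta+1$, gives models with kernel $P$ whose logs are within $o(1)$ of $\mathbb Q_{n,L}$.

Under $\pi_e$, the remaining mass is used with probability at least $1-\sigma'$ from every cell, and at least $1-J^{-1/2}$ from block $1$. Each use leads to block $1$. So the long-run fraction $\phi$ of steps that do not use it satisfies $\phi\le J^{-1/2}+\sigma'\phi$. For large $J$ the value is therefore at least $\max\mathcal R-\varepsilon$. Replacing $\max\mathcal R$ by $\min\mathcal R$ gives the second sequence. ∎

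### Proof of Theorem 3

For a path $w=z_{1:\ell}$, let $\hat q(w)=\prod_i\lambda_w(z_i)/\lambda_w(s_i)$. There are at most $(\ell+1)^k$ possible values of $\lambda_w$. Once $\lambda_w$ and the first cell are fixed, $\hat q(w)$ is the probability of $w$ under a fixed Markov kernel. So for each cell $s$,
$$\sum_{w:\ |w|=\ell,\ s_1=s}\hat q(w)\le(\ell+1)^k.\tag{6}$$

By Lemma 1, the window at a given position equals $w$ with probability at most $L\,\hat q(w)e^{-T_w(P)}$. By (6), the window at a given position and of length $\ell$ violates its constraint with probability at most $\alpha/(n(\ell+1)^2)$. Summing over positions and lengths gives at most $\alpha$. ∎

### Proof of Theorem 4

Put $\tau=\log(nL)$ and $\kappa=\lim(\log n)/\tau$. Thus $\kappa=\theta/(1+\theta)$, with $\kappa=1$ when $\theta=\infty$. In the proof of (a), probabilities refer to $\mathbb Q_{n,L}$.

**Kernels strictly inside are retained.** Fix $P$ with $G_\theta(P)<0$. For a window $w$ of length $\ell$, write $T_w(P)=I_w+H_w$, where $I_w=\ell D(\lambda_w\|Q)$ and $H_w$ is the sum of $g_P$ over the window. By (6), $\mathbb Ee^{I_w}\le(\ell+1)^k$.

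If $\theta<\infty$, use Lemma 2 to choose a finite $\theta'>\theta$ with $G_{\theta'}(P)<0$, and put $\kappa'=\theta'/(1+\theta')>\kappa$. Hölder's inequality gives
$$\mathbb Ee^{\kappa'T_w(P)}\le(\mathbb Ee^{I_w})^{\kappa'}(\mathbb Ee^{\theta'H_w})^{1-\kappa'}\le C(\ell+1)^k\rho(B_{\theta'})^{(1-\kappa')\ell}.$$
If $\theta=\infty$, put $\kappa'=1$. Decomposing $w$ into cycles and a simple path gives $H_w\le C+\ell G_\infty(P)$.

In both cases $\mathbb Ee^{\kappa'T_w(P)}\le\epsilon_\ell$ for a summable sequence $(\epsilon_\ell)$, and $ne^{-\kappa'\tau}\le1$ for large $n$. So the probability that some window longer than $\ell_0$ has $T_w(P)>\tau$ is at most $\sum_{\ell>\ell_0}\epsilon_\ell$. On the other windows $T_w(P)$ is bounded, while $\tau\to\infty$. Every threshold in $\hat K$ is at least $\tau$, and $\ell_0$ is arbitrary. Hence $\Pr(P\in\hat K)\to1$.

By Lemma 2, $K_\theta$ has a finite $\varepsilon$-net of such kernels. With probability tending to one, every point of $K_\theta$ is therefore within $\varepsilon$ of $\hat K$.

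**Kernels outside are excluded.** The kernels at distance at least $\varepsilon$ from $K_\theta$ form a compact set. So it suffices to show that each $P\notin K_\theta$ has a neighborhood that is disjoint from $\hat K$ with probability tending to one. We use the joint lower semicontinuity of $(\lambda,P)\mapsto D(\lambda\|cP)$.

If $P\notin K_0$, then $D(\lambda_Q\|cP)\in(0,\infty]$. Take the whole log as the window, so that $\lambda_w\to\lambda_Q$ in probability. There is $\delta>0$ such that, with probability tending to one, $T_w(P')\ge\delta n$ for all $P'$ in a fixed neighborhood of $P$. The threshold is $o(n)$, so this neighborhood is excluded.

Otherwise $P\in K_0\setminus K_\theta$, and so $\kappa>0$. The inequality $G_\theta(P)>0$ gives a balanced $\lambda$ with $\kappa D(\lambda\|cP)>D(\lambda\|Q)$. After mixing with a little of $\lambda_Q$, we may assume that $\lambda$ is positive on $\mathcal Z_+$. Choose $u>0$ with
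$$uD(\lambda\|cP)>1,\qquad uD(\lambda\|Q)<\kappa,$$
and let $\ell=\lceil u\tau\rceil=O(\log n)$. Choose $\delta>0$ so small that $u(D(\lambda\|Q)+\delta)<\kappa$, and that $uD(\lambda'\|cP')\ge1+\delta$ whenever $\lambda'$ and $P'$ are within $\delta$ of $\lambda$ and $P$.

The chain with kernel $\lambda(z)/\lambda(s)$ is irreducible, and its stationary transition law is $\lambda$. Run it for $\ell$ steps from any cell. By the ergodic theorem, with probability tending to one its empirical distribution is within $\delta$ of $\lambda$ and its log-likelihood ratio against $Q$ is at most $\ell(D(\lambda\|Q)+\delta)$. Changing measure, a $Q$-window of length $\ell$ from any cell has empirical distribution within $\delta$ of $\lambda$ with probability at least
$$\tfrac12e^{-\ell(D(\lambda\|Q)+\delta)}\ge n^{-1+\delta'},$$
for some $\delta'>0$ and all large $n$.

The log has $\lfloor n/\ell\rfloor$ disjoint windows of this length. By the Markov property, at least one has empirical distribution within $\delta$ of $\lambda$ with probability tending to one. That window has $T_w(P')\ge(1+\delta)\tau$ for all $P'$ within $\delta$ of $P$, while its threshold is $(1+o(1))\tau$. So this neighborhood is excluded.

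Thus $\hat K\to K_\theta$. Since $K_\theta$ is compact and convex, and $v$ is continuous on a neighborhood of it, $V_\theta$ is an interval and $\hat V\to V_\theta$. This proves (a).

**No procedure does better.** The set $\{G_\theta<0\}$ is convex and dense in $K_\theta$. Its image under $v$ is therefore an interval containing the interior of $V_\theta$. Given an interior point $v$, choose $P$ with $v(P)=v$ and $G_\theta(P)<0$, and then a finite $\theta'>\theta$ with $G_{\theta'}(P)<0$.

Since $\theta<\infty$, we have $L\to\infty$ and $n=L^{\theta+o(1)}$. Theorem 1 with exponent $\theta'$ gives models with value $v$ whose logs are within $o(1)$ of $\mathbb Q_{n,L}$ in total variation. Coverage in these models implies $\mathbb Q_{n,L}(v\in\tilde V)\ge1-\alpha-o(1)$, which proves (b). ∎
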